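# WADA revisited: a one-step proof of the weighted regret bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted adaptive algorithm (WADA) of Zhong et al. is a variant of Adam that puts linearly growing weights on squared past gradients. Their main theorem bounds its regret in terms of $\sum_i(\sum_t t\,g_{t,i}^2)^{1/4}$. We give a short, self-contained proof that compares only consecutive iterations. It needs no unrolling of the momentum, no exchange of double sums and no calculus, and it covers every momentum schedule allowed by the theorem.

The inequality as originally printed is false, because of errors in two coefficients. We prove it with those coefficients corrected, under the same hypotheses and with the same momentum term. The corrected coefficients are optimal in the absence of momentum. The printed inequality follows verbatim whenever $\alpha\ge 2^{1/4}$ and $d\ge2$.

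## 1 Introduction

Adaptive gradient methods such as AdaGrad [1, 2] and Adam [3] use past gradients to choose a learning rate for each coordinate. Reddi et al. [4] showed that the exponential weights of Adam can cause linear regret on convex problems. Zhong et al. [5] therefore proposed WADA, whose weights grow only linearly. Their main result [5, Theorem 3] is a weighted data-dependent regret bound.

Their argument has three layers. A general theorem first bounds the regret by norms of the momentum vectors. Each momentum vector is then expanded over the whole gradient history and estimated by Cauchy–Schwarz, and the resulting double sum is reordered. Finally, a fourth-root summation lemma is argued by induction and differentiation. The first and last layers also need repair.

In this paper, each layer is replaced by a one-step inequality that comes from discarding a square. The contributions are as follows.

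- We show in one line that the square of WADA's inverse learning rate grows at least as fast as a multiple of AdaGrad's accumulator. This gives both the monotonicity of the learning rates and the summation estimate.
- We choose the weight in Young's inequality so that the two error terms of a round add up exactly to $\beta_{1t}m_{t-1}^2+(1-\beta_{1t})g_t^2$. This quantity obeys a contracting recursion, and the distance terms can be summed for any momentum schedule.
- We show separately that the printed coefficients must be corrected, and that ours cannot be lowered when there is no momentum.

Section 2 discusses earlier proofs and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. The whole proof of the main theorem is in Appendixes A.1 and A.2.

## 2 Related work

We first recall the classical tools, and then the analyses of momentum.

Bounding regret by projecting and telescoping squared distances goes back to Zinkevich [6]. The analyses of AdaGrad [1, 2] extend this to diagonal metrics. They sum the gradient terms using concavity of the square root, as did Auer et al. [7]. We use both ideas.

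Kingma and Ba [3] and Reddi et al. [4] treat momentum by dividing the projection inequality by $1-\beta_{1t}$ and applying Young's inequality to the cross term. Zhong et al. [5] follow this route. Tran and Le [8] observed that the original versions of [3, 4] replace $1/(1-\beta_{1t})$ by $1/(1-\beta_1)$ in front of a difference that may be negative. The same step occurs in [5]. The revised version of [4] avoids it at the price of a larger momentum term. The repairs in [8] restrict the schedule or modify the algorithm, and the related proof of Savarese [9] uses a non-increasing schedule.

The closest earlier work, and the simplest earlier analysis that we know, is that of Alacaoglu et al. [10]. They decompose $g_t$ before using the projection inequality, an order of steps that we borrow. Their decomposition produces three terms that are estimated separately, followed by an algorithm-specific bound on the momentum norms. They treat constant and non-increasing schedules, and for constant momentum they obtain $O(\sqrt T)$ regret, which the theorem considered here does not assert. They do not treat WADA or non-monotone schedules. We know of no other proof for WADA itself.

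## 3 Preliminaries

This section fixes the notation and recalls the online problem.

### 3.1 Notations and assumptions

Products, quotients, powers and inequalities of vectors are coordinate-wise. We identify a diagonal matrix with its diagonal. For a vector $V\ge0$, write $\langle x,y\rangle_V=\sum_iV_ix_iy_i$ and $\|x\|_V^2=\langle x,x\rangle_V$.

As in [5], the set $\mathcal F\subset\mathbb R^d$ is closed and convex, and

$$
\|x-y\|_\infty\le D_\infty\quad(x,y\in\mathcal F),\qquad \|g_t\|_\infty\le G_\infty,\qquad 0\le\beta_{1t}\le\beta_1<1 .
$$

Let $p=P^V_{\mathcal F}(y)$ be any minimizer of $\|x-y\|_V^2$ over $x\in\mathcal F$. For $x^*\in\mathcal F$, first-order optimality gives $\langle y-p,\,p-x^*\rangle_V\ge0$, and hence

$$
\|p-x^*\|_V^2\le\|y-x^*\|_V^2. \tag{1}
$$

### 3.2 Problem statement

In round $t$, the learner plays $x_t\in\mathcal F$, incurs a convex loss $f_t$, and observes $g_t\in\partial f_t(x_t)$. Fix any comparator $x^*\in\mathcal F$ and put $u_t=x_t-x^*$. By convexity, the regret satisfies

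$$
R(T)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x^*)\bigr)\le\sum_{t=1}^T\langle g_t,u_t\rangle. \tag{2}
$$

## 4 Weighted adaptive algorithm

We state the algorithm and its regret bound, and then compare the bound with the printed one.

### 4.1 Details of WADA

**Algorithm 1 (WADA [5]).** Take $x_1\in\mathcal F$, $m_0=v_0=V_0=0$, and $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$. For $t=1,\dots,T$, set

$$
\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t, & v_t&=v_{t-1}+t\,g_t^2,\\
V_t&=\Bigl(\frac{2v_t}{t(t+1)}\Bigr)^{1/4}, & x_{t+1}&=P_{\mathcal F}^{V_t}\bigl(x_t-\alpha_tm_t/V_t\bigr).
\end{aligned}
$$

If $V_{t,i}=0$, then $g_{j,i}=m_{j,i}=V_{j,i}=0$ for all $j\le t$. We read $0/0$ as $0$, so such a coordinate contributes zero to every one-step estimate below.

The regret bound involves the two quantities

$$
W_T=\sum_{i=1}^d\Bigl(\sum_{t=1}^Tt\,g_{t,i}^2\Bigr)^{1/4},
\qquad
M_T=\frac{D_\infty^2}{2}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}V_{t-1,i}}{(1-\beta_{1t})\alpha_t}.
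$$

**Theorem 1.** *Under the assumptions of Section 3, for every $T\ge1$ and $x^*\in\mathcal F$, Algorithm 1 satisfies*

$$
R(T)\le\frac{2^{1/4}D_\infty^2}{2\alpha(1-\beta_1)}\,W_T+M_T+\frac{2^{1/4}\alpha G_\infty}{1-\beta_1}\,W_T. \tag{3}
$$

The bounds $V_{t,i}\le\sqrt{G_\infty}$ and $\sum_t\sqrt t\,\lambda^{t-1}\le(1-\lambda)^{-2}$ give the usual consequence for decaying momentum.

**Corollary 1.** *If $\beta_{1t}=\beta_1\lambda^{t-1}$ with $0<\lambda<1$, then*

$$
M_T\le\frac{d\,\beta_1D_\infty^2\sqrt{G_\infty}}{2\alpha(1-\beta_1)(1-\lambda)^2},
$$

*and so $R(T)\le O(W_T+1)$, with a constant independent of $T$.*

### 4.2 Comparison with the printed bound

The inequality printed in [5, Theorem 3] is

$$
R(T)\le\frac{D_\infty^2}{2(1-\beta_1)}\,W_T+M_T+\frac{\alpha dG_\infty}{(1-\beta_1)^2}\,W_T. \tag{4}
$$

It also assumes that $(t(t+1)/2)^4/\alpha_t$ is non-decreasing, which holds automatically.

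**First term.** The factor $2^{1/4}/\alpha$ in (3) restores a factor lost in [5]. The general bound there [5, Theorem 1] contains

$$
\sum_{i=1}^d\frac{V_{T,i}}{\alpha_T}=\frac1\alpha\Bigl(\frac{2T}{T+1}\Bigr)^{1/4}W_T, \tag{5}
$$

but the final substitution drops $1/\alpha$ and inverts the fraction.

Without this factor, (4) is false for every $\beta_1$. Take $\mathcal F=[0,1]$, $x_1=1$, $x^*=0$, $f_t(x)=x$, $\alpha=1/(4\sqrt T)$ and the schedule of Corollary 1. Then $V_t=1$ and $0\le m_t\le1$, so $x_t\ge1-2\alpha\sqrt T=1/2$ for $t\le T$. Thus $R(T)\ge T/2$, whereas the right side of (4) is $O(\sqrt T)$.

**Second term.** This term is the same in (3) and (4).

**Third term.** Ours is the printed term multiplied by $2^{1/4}(1-\beta_1)/d$. It is smaller whenever $d\ge2$ or $\beta_1\ge0.16$. The printed coefficient relies on [5, Lemma 3], which is false: for two terms equal to $1$ and $M=1$, it asserts $1+3^{-1/4}\le3^{1/4}$.

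Altogether, Theorem 1 implies (4) verbatim whenever

$$
2^{1/4}\Bigl(\frac{D_\infty^2}{2\alpha}+\alpha G_\infty\Bigr)\le\frac{D_\infty^2}{2}+\frac{\alpha dG_\infty}{1-\beta_1}. \tag{6}
$$

This includes all cases with $\alpha\ge2^{1/4}$ and $d\ge2$. The next result, which is not used to prove Theorem 1, shows that neither occurrence of $2^{1/4}$ in (3) can be lowered.

**Theorem 2.** *Let $\beta_1=0$, and fix $d\ge1$ and $\alpha,D_\infty,G_\infty>0$. Over all horizons and all admissible problems with $W_T>0$,*

$$
\sup\frac{R(T)}{W_T}=2^{1/4}\Bigl(\frac{D_\infty^2}{2\alpha}+\alpha G_\infty\Bigr).
$$

For $\beta_1=0$, therefore, the printed bound is valid exactly when (6) holds. We make no optimality claim for $\beta_1>0$.

## 5 Conclusion

The weighted regret bound for WADA follows from the usual projection argument and two short recursions, one for the weights and one for the momentum. The proof allows arbitrary schedules $0\le\beta_{1t}\le\beta_1$. It corrects the coefficients of [5], and it removes the factor $d$ and one power of $1/(1-\beta_1)$ from the last term.

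## References

1. Duchi J, Hazan E, Singer Y. Adaptive subgradient methods for online learning and stochastic optimization. Journal of Machine Learning Research, 2011, 12: 2121–2159
2. McMahan H B, Streeter M. Adaptive bound optimization for online convex optimization. In: Conference on Learning Theory. 2010
3. Kingma D P, Ba J. Adam: a method for stochastic optimization. In: International Conference on Learning Representations. 2015
4. Reddi S J, Kale S, Kumar S. On the convergence of Adam and beyond. In: International Conference on Learning Representations. 2018. Revised version: arXiv:1904.09237
5. Zhong H, Chen Z, Qin C, Huang Z, Zheng V W, Xu T, Chen E. Adam revisited: a weighted past gradients perspective. Frontiers of Computer Science, 2020. arXiv:2101.00238
6. Zinkevich M. Online convex programming and generalized infinitesimal gradient ascent. In: International Conference on Machine Learning. 2003, 928–936
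7. Auer P, Cesa-Bianchi N, Gentile C. Adaptive and self-confident on-line learning algorithms. Journal of Computer and System Sciences, 2002, 64(1): 48–75
8. Tran Thi Phuong, Le Trieu Phong. On the convergence proof of AMSGrad and a new version. IEEE Access, 2019. arXiv:1904.03590
9. Savarese P. On the convergence of AdaBound and its connection to SGD. arXiv:1908.04457, 2019
10. Alacaoglu A, Malitsky Y, Mertikopoulos P, Cevher V. A new regret analysis for Adam-type algorithms. In: International Conference on Machine Learning. 2020, 202–210. arXiv:2003.09729

## A Appendixes

### A.1 Lemmas

Let $h_t=\sqrt t\,V_t/\alpha$ be the inverse learning rate, so that $h_0=0$.

**Lemma 1.** *For $t\ge1$, we have $h_t\ge h_{t-1}$ and $g_t^2/h_t\le2\alpha^2G_\infty(h_t-h_{t-1})$.*

*Proof.* The update of $v_t$ reads $2g_t^2=(t+1)V_t^4-(t-1)V_{t-1}^4$. Adding $(t-1)(V_t^2-V_{t-1}^2)^2$ to the right side and halving gives

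$$
g_t^2\le V_t^2\bigl(tV_t^2-(t-1)V_{t-1}^2\bigr)=\alpha^2V_t^2\,(h_t^2-h_{t-1}^2).
$$

Hence $h_t\ge h_{t-1}$. Since $V_t^4$ is a weighted average of $g_1^2,\dots,g_t^2$, we have $V_t^2\le G_\infty$. Now use $h_t^2-h_{t-1}^2\le2h_t(h_t-h_{t-1})$. ∎

Next put $q_0=0$ and

$$
q_t=m_t^2+\beta_{1t}(1-\beta_{1t})(g_t-m_{t-1})^2=\beta_{1t}m_{t-1}^2+(1-\beta_{1t})g_t^2. \tag{7}
$$

The second equality is the classical identity "squared mean plus variance equals second moment", applied to the values $m_{t-1}$ and $g_t$ with weights $\beta_{1t}$ and $1-\beta_{1t}$.

**Lemma 2.** *We have $\displaystyle\sum_{t=1}^T\frac{q_t}{h_t}\le\frac{2\alpha^2G_\infty}{1-\beta_1}\,h_T$.*

*Proof.* By (7), $m_{t-1}^2\le q_{t-1}$, and therefore $q_t\le\beta_1q_{t-1}+g_t^2$. Lemma 1 gives

$$
\frac{q_t}{h_t}\le\beta_1\frac{q_{t-1}}{h_{t-1}}+2\alpha^2G_\infty(h_t-h_{t-1}).
$$

So $S=\sum_{t\le T}q_t/h_t$ satisfies $S\le\beta_1S+2\alpha^2G_\infty h_T$. ∎

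### A.2 Proof of Theorem 1

Write $g_t=m_t+\beta_{1t}(g_t-m_{t-1})$. For the first part, (1) gives $\|u_{t+1}\|_{h_t}^2\le\|u_t-m_t/h_t\|_{h_t}^2$, that is,

$$
2\langle m_t,u_t\rangle\le\|u_t\|_{h_t}^2-\|u_{t+1}\|_{h_t}^2+\|m_t\|_{1/h_t}^2 .
$$

For the second part, Young's inequality gives

$$
2\beta_{1t}\langle g_t-m_{t-1},u_t\rangle\le\frac{\beta_{1t}}{1-\beta_{1t}}\|u_t\|_{h_t}^2+\beta_{1t}(1-\beta_{1t})\|g_t-m_{t-1}\|_{1/h_t}^2 .
$$

Adding the two and using (7), we obtain

$$
2\langle g_t,u_t\rangle\le\frac{\|u_t\|_{h_t}^2}{1-\beta_{1t}}-\|u_{t+1}\|_{h_t}^2+\sum_{i=1}^d\frac{q_{t,i}}{h_{t,i}} .
$$

Sum over $t\le T$ and drop $-\|u_{T+1}\|_{h_T}^2$. The coefficient of $u_{t,i}^2$ in the sum is

$$
\frac{h_{t,i}}{1-\beta_{1t}}-h_{t-1,i}=\frac{h_{t,i}-h_{t-1,i}}{1-\beta_{1t}}+\frac{\beta_{1t}h_{t-1,i}}{1-\beta_{1t}} .
$$

Both fractions on the right are nonnegative by Lemma 1, so we may replace $u_{t,i}^2$ by $D_\infty^2$. The first fractions sum over $t$ to at most $h_{T,i}/(1-\beta_1)$. The second fractions contribute at most $2M_T$ in total, because $h_{t-1}\le V_{t-1}/\alpha_t$. With (2) and Lemma 2, this yields

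$$
2R(T)\le\frac{D_\infty^2+2\alpha^2G_\infty}{1-\beta_1}\sum_{i=1}^dh_{T,i}+2M_T .
$$

Finally, $\sum_ih_{T,i}\le2^{1/4}W_T/\alpha$ by (5), which proves (3). ∎

### A.3 Proof of Theorem 2

The upper bound is Theorem 1, since $M_T=0$. For the lower bound, write $D=D_\infty$ and $G=G_\infty$. Copying a one-dimensional problem into every coordinate of a cube multiplies both $R(T)$ and $W_T$ by $d$, so we may assume $d=1$.

Take $\mathcal F=[0,D]$, $x^*=0$ and $f_t(x)=g_tx$ with $g_t=\pm G$. The regret against the best fixed point is at least the regret against $0$. We have $h_t=\sqrt{Gt}/\alpha$, and the step before projection has length $s_t=G/h_t=\alpha\sqrt{G/t}$.

First consider the following rule: choose $g_t=-G$ if $x_t+s_t\le D$, and $g_t=G$ otherwise. Once $s_t\le D/2$, the projection is inactive. Downward steps occur infinitely often because $\sum_ts_t=\infty$, and each lands above $D-2s_t$. Thus $x_t\to D$ under this rule.

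For large $n$, follow the rule in rounds $t<n$. From round $n$ on, choose $g_t=G$ as long as $x_t\ge s_t$, and let $T$ be the last round of this descent. Then $\sum_{t=n}^Ts_t\le D$, so $\sqrt T-\sqrt n=O(1)$ as $n\to\infty$. Also $x_{T+1}<s_{T+1}$, so $h_Tx_{T+1}^2\le G^2/h_T\to0$.

Apart from a fixed number of initial rounds, the projection is inactive, and hence

$$
2g_tx_t=h_t(x_t^2-x_{t+1}^2)+G^2/h_t .
$$

Summing, and dropping the nonnegative terms with $n<t\le T$, we get

$$
2R(T)\ge\sum_{t=1}^n(h_t-h_{t-1})x_t^2+\sum_{t=1}^n\frac{G^2}{h_t}-O(1)=\bigl(D^2+2\alpha^2G-o(1)\bigr)h_n .
$$

On the other hand, $W_T=\bigl(G^2T(T+1)/2\bigr)^{1/4}=(1+o(1))\,2^{-1/4}\alpha h_n$. Dividing and letting $n\to\infty$ proves the lower bound. ∎
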